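# Sharp Bounds for Learning Lexicographic Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many decision samples are needed to learn the importance order of n criteria in a lexicographic decision. If the learner may choose arbitrary samples adaptively, then log₂ n! + O(1) of them are enough in the worst case, which is optimal up to the additive constant. The best earlier bound known to us is log₂ n! + o(n). We also sharpen both halves of the distance theorem of Dombi, Imreh and Vincze. If the samples have pairwise distance at most k ∈ {1, 2, 3}, then the least possible positive number of orders consistent with them is n!/kⁿ up to a polynomial factor. For all 4 ≤ k < n we determine exactly the length of the longest sequence of distinct samples, with pairwise distance at most k, which determines the order only at its last step. For k = 4 and n ≥ 7 it is 2n² + 1.

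**Keywords:** Multiple criteria analysis, Lexicographic decision, Query learning, Information-theoretic bound, Diametric theorem

## 1 Introduction

A decision maker who cannot state the parameters of a decision model can often still say which of two alternatives is better. In the lexicographic model (see Fishburn 1974) the parameter is the importance order of the criteria. Each judgement costs effort, so it is natural to ask how many judgements are needed to recover this order.

Dombi, Imreh and Vincze (2007) studied this question in two settings. When the learner chooses the samples, they showed that $n\lceil\log_2 n\rceil-2^{\lceil\log_2 n\rceil}+1$ are enough. This exceeds the counting bound $\log_2 n!$ by $\Theta(n)$. They also observed that any comparison sorting algorithm can be used, so the later sorting theorem of Sergeev (2021) reduces the excess to $o(n)$. We know of no better published bound. When an adversary chooses the samples, they proved that pairwise distance at most 3 prevents learning for $n\ge 8$, while distance 4 permits it and limits the adversary to $O(n^2)$ samples. Other work concerns the hardness of fitting an order to data (Schmitt and Martignon 2006), voting among consistent orders (Yaman *et al.*, 2008), and conditional importance orders (Booth *et al.*, 2010).

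We work in the model of Dombi *et al.* (2007). There are $n\ge2$ criteria, and an *order* lists them from the most important to the least important. An *exchange value (EV) vector* is a nonzero vector in $\{-1,0,+1\}^n$. Its *evaluation* is its entry at the most important criterion where it is nonzero. A *sample* is a sequence of distinct EV vectors with their evaluations. It is *inconsistent*, *sufficient* or *insufficient* according as it is consistent with no order, one order or several orders.

For example, under the order $(2,3,1)$ the vector $(1,0,-1)$ is evaluated as $-1$: criterion 2 is unchanged, and the loss in criterion 3 outweighs the gain in criterion 1.

In Section 2 we characterize the sufficient samples and the maximal insufficient ones, answering a question of Dombi *et al.* (2007). In Section 3 we prove that $\log_2 n!+O(1)$ adaptively chosen, unrestricted EV vectors determine the order. In Section 4 we give the sharp forms of their results on distance restricted samples.

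## 2 Sufficient and insufficient samples

For an order $\pi=(\pi_1,\dots,\pi_n)$ and $1\le i<n$, let $W_i(\pi)$ be the set of vectors which vanish at $\pi_1,\dots,\pi_{i-1}$ and have opposite nonzero entries at $\pi_i$ and $\pi_{i+1}$. These sets are disjoint, and $|W_i(\pi)|=2\cdot3^{n-i-1}$. The following lemma isolates the elimination argument behind the Sample Evaluation algorithm of Dombi *et al.* (2007).

**Lemma 1** *A sample consistent with $\pi$ is sufficient if and only if it meets every $W_i(\pi)$.*

**Proof:** Exchanging $\pi_i$ and $\pi_{i+1}$ changes the evaluation exactly on $W_i(\pi)$, so the condition is necessary. Conversely, let $\sigma$ first differ from $\pi$ at position $i$, with $\sigma_i=\pi_j$ and $j>i$. A vector $v\in W_{j-1}(\pi)$ is evaluated as $v(\pi_j)$ by $\sigma$ and as $-v(\pi_j)$ by $\pi$. Hence it excludes $\sigma$. ∎

An insufficient sample is *maximal* if adding any new vector, with either evaluation, makes it sufficient or inconsistent. Let $L(\pi,i)$ consist of all EV vectors outside $W_i(\pi)$, evaluated by $\pi$.

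**Theorem 1** *Regarded as sets, the maximal insufficient samples are exactly the samples $L(\pi,i)$. Their sizes are $3^n-1-2\cdot3^{n-i-1}$, where $1\le i<n$.*

**Proof:** By Lemma 1, each $L(\pi,i)$ is insufficient and every insufficient sample is contained in one of them. Let $\pi'$ arise from $\pi$ by exchanging $\pi_i$ and $\pi_{i+1}$. Then $L(\pi,i)=L(\pi',i)$. A new vector lies in $W_i(\pi)=W_i(\pi')$, and its evaluation agrees with one of these two orders. By Lemma 1 the enlarged sample is sufficient. ∎

## 3 Oracle model

In this model the learner chooses each EV vector, called a *query*, after seeing the earlier evaluations. Let $\mathrm{opt}(n)$ be the least number of queries with which a deterministic learner can determine every order.

**Theorem 2** *There is an absolute constant $c_0$ such that, for all $n\ge 2$,*
$$\log_2 n!\le \mathrm{opt}(n)\le\log_2 n!+c_0 .$$

The lower bound holds because each query has two answers. For the upper bound we find the criteria in order of importance. Separate binary searches lose a fraction of a query for each criterion. To avoid this, we put a 0 at a candidate for the first place. If that candidate is first, the query gives information about the following places.

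We arrange such queries by assigning intervals to the possible outcomes and bisecting, as in alphabetic and arithmetic coding (Gilbert and Moore 1959; Rissanen and Langdon 1979). The idea of sharing rounding losses among several elements also underlies Sergeev's group insertion. The difficulty here is precision. When $m$ criteria remain, a relative loss of $1/m$ would not be summable. We achieve a relative loss of $O(m^{-1.05})$ by tracking three places at once.

### 3.1 Cutting tables

Let $E$ be a set of $M$ criteria. All pairs and triples below are ordered and have distinct entries. The first entries occurring in a set of pairs or triples are its *heads*. A *table* is a set of pairs, and a *row* consists of all its pairs with a given head. A row is *full* if it has $M-1$ pairs and *partial* otherwise. Empty rows are not counted.

The *value* of a pair or triple under a query is the first nonzero entry of the query along it, or 0 if there is none. For a set $P$ of pairs or triples, let $P^+$ consist of those with value $+1$ or 0, and $P^-$ of those with value $-1$ or 0.

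We call $P$ *$q$-solvable* if at most $q$ queries determine the order whenever it is known to begin with a member of $P$. This property passes to subsets. If both $P^+$ and $P^-$ are $q$-solvable for some query, then $P$ is $(q+1)$-solvable.

**Lemma 2** *Let $Q$ be a table on $E$, where $M\ge2$, and let the entries of a query be prescribed on $T\subseteq E$. In each of the following cases the query can be completed so that $|Q^+|\le\alpha$ and $|Q^-|\le\beta$.*

*(a) No prescribed entry is 0, the table has $c$ rows, both $\alpha$ and $\beta$ are at least the number of pairs with head in $T$, and $\alpha+\beta\ge|Q|+c+|T|$. The completion has at most one zero.*

*(b) Exactly $z-5$ prescribed entries are 0, where $z\le M/4$. At least $M/4$ elements of $E\setminus T$ are not heads. At most $s$ rows are partial or have their head in $T$. Finally, $\alpha,\beta\ge(s+5)M$ and $\alpha+\beta\ge|Q|+z^2$. The completion has at most five further zeros.*

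**Proof:** We may assume that $Q$ is nonempty. Let $F$ be the set of non-heads outside $T$.

(a) Start with $-1$ on $E\setminus T$. For each head $x\notin T$ in turn, reset $F$ to $-1$, change $x$ to 0, change the elements of $F$ to $+1$ one at a time, and change $x$ to $+1$. Resetting $F$ does not affect $Q^+$. A change in $F$ adds at most one pair to $Q^+$, and a change at $x$ adds at most $c+|T|$.

The first query of this list has $|Q^+|\le\alpha$, and the final one has $|Q^-|\le\beta$. Take the last query with $|Q^+|\le\alpha$. If it is not the final one, then $|Q^+|>\alpha-c-|T|$, so again $|Q^-|=|Q|-|Q^+|\le\beta$.

(b) If fewer than five full rows have their head outside $T$, then $|Q|\le\min(\alpha,\beta)$ and any completion works. Otherwise put 0 at five such heads. Let $x_1,\dots,x_p$ be the other heads outside $T$. Put $+1$ at $x_1,\dots,x_j$ and at the first $i$ elements of $F$, and $-1$ at the remaining unassigned places. Denote the resulting $|Q^+|$ by $g(j,i)$.

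Increasing $i$ by one increases $g$ by at least 5 and at most $z$. Increasing $j$ by one increases $g$ by at most $M+z\le5|F|$. Hence $g(j+1,0)\le g(j,|F|)$. So when the queries are listed in lexicographic order of $(j,i)$, no step increases $g$ by more than $z$.

The first query has $|Q^+|\le(s+5)M\le\alpha$, and likewise the final one has $|Q^-|\le\beta$. Take the last query with $|Q^+|\le\alpha$. If it is not the final one, then $|Q^+|>\alpha-z$. At most $z(z-1)$ pairs have value 0, so $|Q^-|<|Q|+z^2-\alpha\le\beta$. ∎

A row whose head has a nonzero entry goes entirely to one side. Thus each zero creates at most one new partial row on each side.

Call a table on $m$ criteria *admissible* if it has at most $2m/3$ rows, of which at most $m^{0.15}$ are partial. We prove the following statement by induction.

**Proposition 1** *For a sufficiently large absolute constant $m_0$, put*
$$\gamma_{m_0}=2^{m_0^2},\qquad \gamma_m=\frac{(m-2)\gamma_{m-1}}{1-m^{-1.05}}\quad(m>m_0).$$
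*If $Q$ is an admissible table on $m\ge m_0$ criteria and $\gamma_m(|Q|+\sqrt m)\le2^q$ for an integer $q$, then $Q$ is $q$-solvable.*

For $m=m_0$ we can compare all pairs of criteria. From now on let $|E|=m>m_0$, assume the proposition for $m-1$, and put $\ell=\log_2m$. All implied constants are absolute, and $m_0$ is chosen so that the estimates below hold.

### 3.2 Assigning intervals

The *weight* of a set $P$ of triples is $w(P)=|P|/(m-2)$. The *link* of a head $a$ is the table
$$P_a=\{(x,y):(a,x,y)\in P\}$$
on $E\setminus\{a\}$. Each pair in a link has weight $1/(m-2)$, so a full row of a link has weight 1. We identify a table $Q$ on $E$ with the set of triples extending its pairs, which has weight $|Q|$.

Put $u=(m-2)\gamma_{m-1}$. We call the numbers $D=2^q/u$, with $q$ an integer, *dyadic*. We say that $P$ *fits* $D$ if it is $q$-solvable. A *dyadic interval* has the form $[iD,(i+1)D)$, with $D$ dyadic and $i$ an integer. The induction hypothesis gives:

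(∗) If $P$ has a single head $a$, the link $P_a$ is admissible, and $w(P)+2m^{-1/2}\le D$ with $D$ dyadic, then $P$ fits $D$.

The next lemma concerns the following situation. The set $P$ has at most $\sqrt m$ heads, and each link has at most $m^{0.12}$ partial rows. The heads are given disjoint half-open intervals $I_a\subseteq[0,D)$ of length at most $2m$, where $D$ is dyadic. The endpoints of $I_a$ are multiples of a dyadic *unit* $U_a\le m/2$.

The *neighbours* of $a$ are the other heads whose intervals meet the shortest dyadic interval containing $I_a$. Let $c_a$ be the number of rows of $P_a$, and let $f_a$ be the total weight of those rows of $P_a$ whose heads are neighbours of $a$.

**Lemma 3** *In this situation $P$ fits $D$, provided that each head $a$ satisfies one of the following conditions.*

*(A) $U_a\ge2f_a+\ell^2(c_a+\sqrt m)/m$ and $w(P_a)\le|I_a|-U_a$.*

*(B) $U_a\ge m^{0.15}$, $c_a\le m/2$, there are at most $m^{0.12}$ neighbours of $a$, and $w(P_a)\le|I_a|-m^{-0.4}$.*

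**Proof:** Among the dyadic subintervals of $I_a$ of length at most $m/2$, call the maximal ones *blocks*. They partition $I_a$ and have length at least $U_a\ge m^{-1/2}$. At most eight have the largest permitted length, and at most two have any given smaller length. So $I_a$ has $O(\ell)$ blocks.

Put $\varepsilon_a=2(c_a+\sqrt m)/m$ in case (A) and $\varepsilon_a=2m^{-1/2}$ in case (B). For a union $I$ of $j\ge1$ consecutive blocks of $I_a$, define
$$\theta(I)=|I|-(2j-1)\varepsilon_a .$$
Since $j=O(\ell)$, in both cases $\theta(I)\ge U_a/2$ and $w(P_a)\le\theta(I_a)$. If $I$ is divided into two such unions $I'$ and $I''$, then
$$\theta(I')+\theta(I'')=\theta(I)+\varepsilon_a. \tag{1}$$

We bisect $[0,D)$, using one query for each bisection. At the current dyadic interval $J$ we maintain two properties. Every block meeting $J$ lies in $J$. Also, every remaining head $a$ has $I_a\cap J\ne\emptyset$, and its current link has weight at most $\theta(I_a\cap J)$.

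Suppose that $J$ contains at least two blocks. Then each of them lies in one half of $J$. Put $+1$ at the remaining heads whose intervals meet only the left half, and $-1$ at those whose intervals meet only the right half. If no remaining head has an interval meeting both halves, any completion preserves the two properties.

Otherwise there is exactly one such head $a$, and we put 0 at $a$. The shortest dyadic interval containing $I_a$ contains $J$, so the other remaining heads are neighbours of $a$. Apply Lemma 2 to the current link of $a$, with the entries at these heads prescribed. Take $\alpha$ and $\beta$ to be $m-2$ times the values of $\theta$ on the two parts of $I_a\cap J$.

- In case (A) we use part (a). It applies by (1), because $U_a/2\ge f_a$ and $(m-2)\varepsilon_a\ge c_a+\sqrt m$.
- In case (B) we use part (b) with $z=5$. The link is cut $O(\ell)$ times in all, so $s\le2m^{0.12}+O(\ell)$. The lemma applies by (1), because $U_a/2\ge m^{0.15}/2$ and $c_a\le m/2$.

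In both cases the two properties are preserved.

Finally, suppose that $J$ contains just one block $I$, belonging to $a$. Only the head $a$ can remain, and its link has weight at most $|I|-\varepsilon_a\le m/2$. This link has at most $m/2$ full rows and at most $m^{0.12}+O(\ell)$ partial rows, so it is admissible. By (∗) the remaining set fits $|I|$, and hence $|J|$. If $J$ contains no block, the remaining set is empty. Going back through the bisections, we find that $P$ fits $D$. ∎

When we use (A) with unit $U$, we always take $|I_a|$ to be the least multiple of $U$ which is at least $w(P_a)+U$. This exceeds $w(P_a)$ by at most $2U$.

**Lemma 4** *If a table $Q$ on $E$ has at most $3m^{0.2}$ rows and $|Q|\le D-\sqrt m/2$ with $D$ dyadic, then $Q$ fits $D$.*

**Proof:** Use (A) with the dyadic unit $U\in[m^{1/4},2m^{1/4})$ and consecutive intervals. This is permitted because $f_a\le3m^{0.2}$ and $c_a<m$. The total length is at most $|Q|+12m^{0.45}\le D$. ∎

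### 3.3 Tables with few partial rows

Rounding every link separately, as in Lemma 4, is too expensive to do throughout. In the next lemma we repeatedly split off a part in which most links are already rounded. What remains is so light that a very small unit can be used for it.

**Lemma 5** *Let $D\in[m^{1.1},2m^{1.1})$ be dyadic. If a table $Q$ on $E$ has at most $5\ell$ partial rows and $|Q|\le D-m^{0.04}$, then $Q$ fits $D$.*

**Proof:** By adding new rows, at most one of them partial, we may assume that $|Q|=\lfloor D-m^{0.04}\rfloor$. Let $S$ be the set of heads of partial rows. Choose heads $b,b'$ of two full rows, and let $C$ be the set of heads of the other full rows. Then $|S|=O(\ell)$ and $K=|C|=\Theta(m^{0.1})$.

*Step 1: two preliminary queries.* Let $R$ consist of all but at most three of the non-heads, with $|R|$ divisible by 4. Put $N=E\setminus R$, so that $|N|=O(m^{0.1})$. For $s\in S$ let $Y_s=\{y\in R:(s,y)\in Q\}$.

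The theorem of Beck and Fiala (1981) states that if each point lies in at most $d\ge1$ sets of a finite family, then the points can be coloured $\pm1$ so that each set has sum at most $2d$ in absolute value. Apply it to $R$ and the sets $Y_s$, move $O(\ell)$ points to make the colour classes equal in size, and repeat within both classes. We obtain a partition of $R$ into classes $R_1,\dots,R_4$ of equal size with $|Y_s\cap R_i|=|Y_s|/4+O(\ell)$. Ask the following queries.

| | $R_1$ | $R_2$ | $R_3$ | $R_4$ | $b$ | $b'$ | elsewhere |
|---|---|---|---|---|---|---|---|
| first | +1 | +1 | −1 | −1 | 0 | 0 | 0 |
| second | +1 | −1 | +1 | −1 | +1 | −1 | 0 |

Each of the four outcomes leaves a set of triples of weight $|Q|/4+O(\ell^2)$. Indeed, triples belonging to several outcomes lie inside $N$, and all triples inside $N$ together weigh $o(1)$. The full rows contribute equally to the four outcomes by symmetry. For $s\in S$, the pairs $(s,y)$ with $y\in R$ are divided equally up to $O(\ell)$. The triples $(s,y,x)$ with $y\in N\setminus\{b,b'\}$ and $x\in R$ are divided exactly equally, and the pairs $(s,b),(s,b')$ weigh at most 2.

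The four outcomes are alike up to renaming, so suppose that both answers are $+1$. Let $P^1$ be the remaining set. Its heads lie in $C\cup S\cup\{b\}$. Within $R$, the link of each $a\in C$ has head set $R_1$, and the link of $b$ has head set $R_1\cup R_2$. We must show that $P^1$ fits $D/4$.

*Step 2: the rounds.* Put $D_t=D/2^{t+1}$, and define $\tau$ by $\sqrt m\le D_{\tau+1}<2\sqrt m$. Then $1\le\tau\le\ell$. Partition $R_2$ into $V_0,V_1,\dots,V_\tau$, where $V_1,\dots,V_\tau$ each have size $\rho=\lceil m^{0.3}\rceil$. For $t=1,\dots,\tau$ we shall choose a query which

- is 0 on $N\setminus S$,
- is $+1$ on $S\cup V_0\cup\dots\cup V_{t-1}$,
- is nonzero on $V_t$, and $-1$ on $V_{t+1}\cup\dots\cup V_\tau$,
- has at most five zeros on $R\setminus R_2$.

Put $A^t=(P^t)^+$ and $P^{t+1}=(P^t)^-$. It is enough to show that every $A^t$ fits $D_t/2$ and that $P^{\tau+1}$ fits $D_{\tau+1}$.

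We first record what holds for any queries of this form. Let $N'$ consist of $N$ and all further zeros used so far, so that $|N'|=O(m^{0.1})$. Each of the sets $P^t$ and $A^t$ has the following properties.

(i) The triples with head in $C$ form a set invariant under permutations of $C$. In particular, the links of these heads have equal weights.

(ii) In every link, a row with head outside $N'$ is full.

(iii) The weight of the link of $b$ equals the common weight in (i), plus the number of its rows with head in $R_2$, plus $O(m^{0.1})$.

Property (i) holds because all queries vanish on $C$, and (ii) because all queries are nonzero outside $N'$. For (iii), the queries of the rounds also vanish at $b$, so the links of $b$ and of $a\in C$ have the same heads in $R_1\setminus N'$.

Let $\omega_t$ be the common weight in (i) for $P^t$. Let $\mu_t$ be the weight of the triples of $P^t$ with head in $S$, plus the number of rows of $P^t_b$ with head in $V_0\cup\dots\cup V_{t-1}$. Then $\mu_1=O(\ell m)$ and $\mu_t\le\rho$ for $t>1$. Since $D_t/K=\Omega(m^{0.4})$ and $D_1/K=\Theta(m)$, we always have $\mu_t=O(\ell D_t/K)$.

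Put $\Delta_t=D_t-w(P^t)$. By Step 1, $\Delta_1=m^{0.04}/4+O(\ell^2)$. We shall maintain
$$|\Delta_t-\Delta_1|\le(t-1)(\ell^4+3). \tag{2}$$

*Step 3: choosing the query of round $t$.* By (iii), $w(P^t)=(K+1)\omega_t+\mu_t+O(\ell\rho)$. Hence (2) gives $\omega_t=(1+o(1))D_t/K$.

Let $U\in[m^{0.15},2m^{0.15})$ be dyadic, and let $\lambda$ be the largest multiple of $U$ with $(K+1)\lambda+\mu_t+\rho/2\le D_t/2$. Then
$$(K+1)\lambda+\mu_t=D_t/2-\rho/2+O(m^{0.25}), \tag{3}$$
and $\lambda=(1/2+o(1))\omega_t=\Omega(m^{0.4})$.

For the moment put $-1$ on $V_t$. The query is now prescribed on $N\cup R_2$. Apply Lemma 2(b) to $P^t_a$ for one $a\in C$, with
$$\alpha=(m-2)(\lambda-2m^{-0.4}),\qquad\beta=|P^t_a|+z^2-\alpha .$$
Its assumptions hold: $z,s=O(m^{0.1})$, the elements of $R_3\cup R_4$ are unprescribed non-heads, and $\alpha,\beta=\Omega(m^{1.4})$. The positive side of the link has at most $\alpha$ pairs and at least $|P^t_a|-\beta=\alpha-z^2$ pairs. By (i) this holds for all $a\in C$. By (iii) and (3), the positive side of $P^t$ therefore has weight $D_t/2-\rho/2+O(m^{0.25})$.

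Now change the entries on $V_t$ to $+1$ one at a time. Changing $y$ moves the $m-2$ triples beginning with $(b,y)$ to the positive side. The only other triples which move have the form $(a,x,y)$ with zeros at $a$ and $x$, and there are $O(m^{0.1})$ of them for each head $a$. Thus each change adds a weight between 1 and 2, and we can stop when
$$\ell^4\le D_t/2-w(A^t)\le\ell^4+2. \tag{4}$$
This defines the query. The link of each $a\in C$ has gained weight $O(\rho m^{-0.9})=O(m^{-0.6})$, so
$$\lambda-3m^{-0.4}\le w(A^t_a)\le\lambda-m^{-0.4}. \tag{5}$$
The triples common to $A^t$ and $P^{t+1}$ lie inside $N'$ and weigh $o(1)$. Hence (4) gives (2) for $t+1$.

*Step 4: $A^t$ fits $D_t/2$.* We apply Lemma 3. The bound on partial rows follows from (ii). Give the heads in $C$ consecutive intervals of length $\lambda$, starting at 0. Their links have at most $m/4+|N|$ rows, so by (5) they satisfy (B) with unit $U$.

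By (3), the unused interval $[K\lambda,D_t/2)$ has length
$$\Lambda=\lambda+\mu_t+O(\rho)=O(\ell\lambda).$$
By (4) and (5), the links of the $O(\ell)$ other heads have total weight at most $\Lambda-\ell^4+1$. Give these heads consecutive intervals starting at $K\lambda$, rounded for (A) with the dyadic unit $U'\in[3\ell^2,6\ell^2)$. The number $K\lambda$ is a multiple of $U'$. The rounding costs $O(\ell^3)$, so there is enough room.

The shortest dyadic interval containing $[K\lambda,D_t/2)$ ends at $D_t/2$ and has length less than $2\Lambda$. It meets only $O(\ell)$ intervals of heads in $C$. Hence each head $a\notin C$ has $O(\ell)$ neighbours, and $f_a=O(\ell)$. Since $c_a<m$, condition (A) holds.

*Step 5: $P^{\tau+1}$ fits $D_{\tau+1}$.* The heads of this set lie in $C\cup\{b\}$. By (2), its weight is at most $D_{\tau+1}-1<2\sqrt m$. Hence by (ii) every link has $O(\sqrt m)$ rows.

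Suppose that $(a,a',y)\in P^{\tau+1}$, where $a,a'\in C\cup\{b\}$ and $y\notin N'$. The first preliminary query is $+1$ at $y$, and the query of every round is $-1$ at $y$. Therefore $y$ is the head of a row of $P^{\tau+1}_b$, and there are only $O(\sqrt m)$ such $y$. It follows that
$$f_a=O(K\sqrt m/m)=O(m^{-0.4})$$
for every head $a$. So (A) holds with the dyadic unit in $[m^{-0.3},2m^{-0.3})$. The total cost of rounding is $O(m^{-0.2})<1$, and Lemma 3 applies. ∎

### 3.4 Completing the induction

**Proof of Proposition 1:** Put $\eta=m^{-1.05}$ and $\varphi(D)=(1-\eta)D+25$, so that $2\varphi(D/2)=\varphi(D)+25$. With $D=2^q/u$, the assumption reads $|Q|+\sqrt m\le(1-\eta)D$. We may take the least dyadic $D$ with this property, so $D\le2m^2$. Along any sequence of answers we halve $D$ at most $\ell$ times below. At least $m/3$ criteria are non-heads throughout.

First we maintain $|Q|\le\varphi(D)-\sqrt m$. While $D\ge2m^{1.2}$, prescribe $+1$ at the heads of all partial rows and apply Lemma 2(b) with
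$$z=5,\qquad\alpha=\varphi(D/2)-\sqrt m,\qquad\beta=\varphi(D/2).$$
This is permitted because $s\le m^{0.15}+5\ell$. Set $Q^-$ aside, and continue with $Q^+$ and $D/2$.

At the end $D<2m^{1.2}$. The table then has at most $(2+o(1))m^{0.2}$ full rows and $m^{0.15}+5\ell$ partial rows, and $|Q|\le D-\sqrt m/2$. It fits $D$ by Lemma 4.

Now take a table which was set aside, and write $Q$ and $D$ for it and its dyadic number. It has at most five partial rows, $|Q|\le\varphi(D)$, and $D\ge m^{1.2}$. While $D\ge2m^{1.1}$, apply Lemma 2(b) with $T=\emptyset$ and $\alpha=\beta=\varphi(D/2)$, and continue on both sides with $D/2$. Here $s\le5\ell$. Every resulting table has at most $5\ell$ partial rows, with $D\in[m^{1.1},2m^{1.1})$ and
$$|Q|\le\varphi(D)\le D-m^{0.05}+25\le D-m^{0.04}.$$
It fits $D$ by Lemma 5. Each query halved $D$, so the original table is $q$-solvable. ∎

**Proof of Theorem 2:** We may assume that $n\ge m_0$. Ask a query with $+1$ at $\lceil n/2\rceil$ criteria and $-1$ at the others. Either answer leaves an admissible table $Q$ with $|Q|+\sqrt n\le n(n-1)$. By Proposition 1,
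$$\mathrm{opt}(n)\le2+\log_2\bigl(n(n-1)\gamma_n\bigr)
=\log_2n!+2+\log_2\frac{\gamma_{m_0}}{(m_0-2)!}-\sum_{m=m_0+1}^n\log_2(1-m^{-1.05}).$$
The last sum is bounded independently of $n$. ∎

**Remark:** The constant $c_0$ given by this proof is very large. The queries have large supports, so the theorem gives no bound for comparison sorting or for distance restricted queries.

## 4 Adversarial models

The *distance* of two vectors is the number of coordinates in which they differ. Following Dombi *et al.* (2007), we call a sample *strongly $k$-distance restricted* if any two of its vectors have distance at most $k$. Renaming the criteria preserves distances, so we assume that the true order is $(1,\dots,n)$. We write $W_i$ for the corresponding sets of Section 2, and $e_i$ for the $i$-th unit vector.

### 4.1 Distance less than four

Theorem 2 of Dombi *et al.* (2007) excludes sufficient samples of distance 1, 2 and 3 for $n\ge4$, $n\ge6$ and $n\ge8$, respectively. Refining their argument gives the exact thresholds.

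**Theorem 3** *The least $k$ for which a sufficient strongly $k$-distance restricted sample exists is $0,1,2,3,3$ for $n=2,3,4,5,6$, respectively, and is 4 for $n\ge7$.*

**Proof:** By Lemma 1 it is enough to consider samples $v_1,\dots,v_{n-1}$ with $v_i\in W_i$. Deleting $v_1$ and the first coordinate shows that the least $k$ is nondecreasing in $n$.

For $n=3$ we have $v_1\ne v_2$. For $n=4$, the vectors $v_1$ and $v_3$ differ in the first two coordinates. For $n=5$, the vector $v_1$ differs from both $v_3$ and $v_4$ in the first two coordinates, and from at least one of them in the third. For $n=7$, suppose that all distances are at most 3. On the last five coordinates, each of $v_3,\dots,v_6$ is within distance 1 of $v_1$. Their mutual distances are then at most 2, contradicting the case $n=5$.

For the constructions with $n\le5$, obtain $v_i$ from $(1,-1,1,\dots)$ by replacing the first $i-1$ entries by zeros. For $n=6$ do the same, but take $v_1=(1,-1,0,-1,1,-1)$. For $n\ge7$ take $v_i=e_i-e_{i+1}$. ∎

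Insufficiency only means that two orders remain. In fact, samples of distance at most 3 reveal only $O(n)$ of the $\log_2n!$ bits which describe the order.

**Theorem 4** *Let $k\in\{1,2,3\}$ and $n\ge32$. Every consistent strongly $k$-distance restricted sample is consistent with at least $(n-32)!/k^n$ orders. Some such sample is consistent with at most $n^{O(1)}\,n!/k^n$ orders.*

**Proof:** We may assume that the sample is nonempty. Take vectors $x,y$ in it at the largest distance $\delta\le k$, and let $J$ be the set of coordinates where they differ. If a vector of the sample differs from $x$ in $h$ coordinates outside $J$, then adding its distances from $x$ and $y$ gives $\delta+2h\le2\delta$. So $h\le1$, and $h=0$ if $\delta\le1$. When $h=1$, call this coordinate the *own coordinate* of the vector.

Call the restriction of a vector to $J$ its *pattern*. A pattern is *frequent* if it occurs with two different own coordinates. Any two frequent patterns occur in vectors with different own coordinates, so they have distance at most $\delta-2$. Hence there is at most one frequent pattern if $\delta=2$. If $\delta=3$, all frequent patterns agree outside a single coordinate $j\in J$.

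Let $X$ consist of $J$, the own coordinates occurring with patterns which are not frequent, and the first two nonzero coordinates of $x$ outside $J$ (all of them if there are fewer). Then $|X|\le3+27+2=32$.

We next choose at most $k-1$ *separators* in $X$. If no pattern is frequent, there are none. Otherwise let $c$ agree with $x$ outside $J$ and with the frequent patterns on $J$, except that $c(j)=0$ when $\delta=3$. The separators are the first nonzero coordinate $p$ of $c$, if there is one, and also $j$ when $\delta=3$.

The separators divide the other criteria into at most $k$ intervals. In each interval, move the members of $X$ to the front in their original order, and arrange the rest arbitrarily. We claim that every resulting order is consistent with the sample.

Let $v$ be a vector of the sample with first nonzero coordinate $i$. A member of $X$ still precedes everything which it preceded originally, so we may assume that $i\notin X$. Then $x(i)=0$. Otherwise two nonzero coordinates of $x$ outside $J$ would precede $i$, and $v$ would be nonzero at one of them. Thus $i$ is the own coordinate of $v$, and the pattern of $v$ is frequent.

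It follows that the support of $v$ consists of $i$, the support of $c$, and possibly $j$. In the new order $i$ still precedes the separators in this support, and $p$ is still first in the support of $c$. This proves the claim.

If the intervals contain $n_1,\dots,n_k$ criteria outside $X$, we obtain $\prod n_i!$ orders. By the multinomial theorem this is at least $(n-32)!/k^n$.

The second statement is trivial for $k=1$. For $k=2$ take $p=\lfloor n/2\rfloor$ and all vectors $e_i-e_p$ with $i\ne p$. For $k=3$ take $j=\lfloor n/3\rfloor$, $p=\lfloor2n/3\rfloor$, and all vectors $e_i-e_p$ and $e_i-e_j-e_p$ with $i\notin\{j,p\}$. In both cases the consistent orders only permute the criteria within $k$ intervals of size $n/k+O(1)$. Stirling's formula gives the bound. ∎

### 4.2 Distance at least four

Let $A(n,k)$ be the largest length of a strongly $k$-distance restricted sample which is sufficient, while none of its proper initial segments is. Dombi *et al.* (2007, Theorem 3 and Corollary 1) proved that $A(n,4)=O(n^2)$.

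We use the diametric theorem of Ahlswede and Khachatrian (1998), see also Frankl and Tokushige (1999). Let $t=n-k\ge1$. For an integer $0\le r\le k/2$, let $B_r$ be the set of ternary words of length $n$ which differ from a fixed word in at most $r$ of the last $t+2r$ coordinates. Each $B_r$ has diameter at most $k$. The theorem states that no set of ternary words of length $n$ and diameter at most $k$ is larger than the largest $B_r$. We show that the adversary attains this bound exactly.

**Theorem 5** *Let $4\le k<n$ and $r=\min\{\lfloor k/2\rfloor,\ n-k-1\}$. Then*
$$A(n,k)=3^{k-2r}\sum_{i=0}^{r}\binom{n-k+2r}{i}2^i .$$

**Proof:** The right-hand side is $|B_r|$. For $j+1\le k/2$, direct counting gives
$$\frac{|B_{j+1}\setminus B_j|}{|B_j\setminus B_{j+1}|}
=\frac{\binom{t+2j}{j+1}2^{j+1}}{\binom{t+2j}{j}2^{j+2}}=\frac{t+j}{2j+2}.$$
This is at least 1 exactly when $j\le t-2$. Hence $B_r$ is a largest one of these sets, and the diametric theorem gives the upper bound.

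For the lower bound we construct a set of $|B_r|$ nonzero vectors, of diameter at most $k$, which meets every $W_i$ and contains exactly one member of $W_{n-1}$. The adversary presents that member last, and Lemma 1 finishes the proof.

If $t=1$, take the $3^{n-1}$ vectors ending in $1$. If $t=2$, then $|B_r|=3^{n-2}$, and we take the vectors ending in $(-1,1)$. Both sets have the required properties.

If $t\ge3$, then $r\ge2$. Let $c$ have alternating entries $\pm1$ in its last $r+2$ coordinates and zeros elsewhere, and take $B_r$ with the fixed word $c$. The zero vector differs from $c$ in $r+2$ of the last $t+2r$ coordinates, so it is excluded. The two members of $W_{n-1}$ differ from $c$ in $r$ and $r+2$ of these coordinates, so exactly one is included.

It remains to meet every $W_i$. If $i\ge n-r-1$, replace the entries of $c$ before position $i$ by zeros. This changes at most $r$ entries. If $i<n-r-1$, replace the entries at $i,i+1$ by $1,-1$. This changes at most $2\le r$ entries. In both cases we obtain a member of $W_i\cap B_r$. ∎

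For $k=4$ and $n\ge7$ we have $r=2$, which gives the following.

**Corollary 1** *If $n\ge7$, then $A(n,4)=2n^2+1$.*

## 5 Summary and open questions

With unrestricted adaptive queries, a lexicographic order can be learned within an additive constant of the counting bound. Under the strong distance restriction, we found the exact threshold of learnability for every $n$, the least number of remaining orders up to a polynomial factor for $k=1,2,3$, and the exact length of the longest adversarial sequence for $4\le k<n$. We also characterized the maximal insufficient samples.

We do not know whether $\mathrm{opt}(n)=\lceil\log_2n!\rceil$ for every $n$. A simple strategy with a small additive constant would also be of interest. Another question connects the two models: how does the excess over $\log_2n!$ depend on $k$ when the learner's own queries must be strongly $k$-distance restricted?
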